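# AUC Optimization from Partially Ordered Unlabeled Datasets: Optimal Rates by Learning the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking model can be trained from $m$ unlabeled datasets that differ only in their class priors. The existing excess AUC risk bound for this task assumes that all the priors have been sorted, and it never improves on the best single pair of datasets. We propose LW-AUC, which learns from the data how to weight the datasets and needs only a partial order of the priors. Its bound is never worse than the existing one, up to a constant, and can be smaller by a factor of order $\sqrt m$. We prove matching lower bounds for every partial order made of disjoint chains, from a single comparison to a complete sorting. The rates show a threshold: once the known comparisons carry an amount of signal that does not depend on the model complexity, datasets that were never compared contribute to the rate as well.

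## 1 Introduction

Labels are often unavailable while groups with different proportions of positive instances are easy to find. Patients from different regions are a standard example. Learning from $m$ such unlabeled sets is called U$^m$ learning, and most methods for it take the class priors as input (Scott and Zhang 2020; Lu et al. 2021).

Xie, Liu, and Li (2023) observed that the order of the priors is enough for AUC optimization. Their main theorem bounds the excess risk of a weighted sum of pairwise empirical risks. Two questions remain. First, their bound adds up the errors of the pairs instead of averaging them out, so it deteriorates as a fixed sample is divided into more sets. Second, a complete order may be unavailable. Regions may be comparable within a country but not across countries, or only one comparison may be known (Wu et al. 2023).

We address both questions with LW-AUC (learned-weight AUC optimization). Let $V$ be the total variation of the priors in the sum-of-squares sense, $D$ the model complexity plus $\ln(1/\delta)$, and $\Delta$ the largest distance from chance level in the model class. Our contributions are the following.

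- **A sharper bound under a complete order.** For sets of equal size, the excess risk is of order at most $\sqrt{D/V}+\sqrt{D\ln m}/(\Delta V)$. The first term cannot be avoided even when the priors are known. Unequal sizes are covered too.
- **A weaker assumption.** For a partial order of width $k$, the same bound holds with $k\ln(em/k)$ in place of $\ln m$, provided that the known comparisons pass a threshold. The threshold depends on $\delta$ but not on the model complexity.
- **Optimality.** For disjoint chains, we match both the rate and the threshold by lower bounds, up to universal constants.

Section 2 fixes the setting. Section 3 gives the method and its guarantees, Section 4 discusses related work, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary

We observe independent sets
$$\mathrm U_i=\{x_{it}\}_{t=1}^{n_i}\overset{\text{i.i.d.}}{\sim}p_i=\pi_ip_P+(1-\pi_i)p_N,\qquad i=1,\dots,m,$$
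with $n_i\ge4$ and $n=\sum_in_i$. The loss $\ell:\mathbb R\to[0,1]$ is symmetric, meaning $\ell(t)+\ell(-t)=1$. Examples are the zero-one loss with ties counted as $1/2$, the sigmoid loss, and the ramp loss $\min\{1,\max\{0,(1-t)/2\}\}$. For a score $f$, put
$$R_{PN}(f)=\mathbb E_{p_P\times p_N}\,\ell(f(x)-f(x')),\qquad A(f)=\tfrac12-R_{PN}(f),$$
and $h_f(x,x')=\frac12-\ell(f(x)-f(x'))$. Since $h_f$ is antisymmetric, we have the known identity (Menon et al. 2015; Charoenphakdee, Lee, and Sugiyama 2019)
$$\mathbb E_{p_i\times p_j}h_f=(\pi_i-\pi_j)A(f).\tag{1}$$
For a model class $\mathcal F$, define
$$\mathcal E(f)=R_{PN}(f)-\inf_{\mathcal F}R_{PN},\qquad\Delta=\sup_{\mathcal F}|A|.$$
Every $f\in\mathcal F$ has $\mathcal E(f)\le2\Delta$. We assume that suprema are measurable and that empirical maxima are attained.

The complexity of $\mathcal F$ is a number $d\ge1$ such that, for all finite sequences of pairs, all real $w_t$, and independent random signs $\varepsilon_t$,
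$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_t\varepsilon_tw_th_f(x_t,x_t')\Big|\le\sqrt d\,\|w\|.\tag{2}$$
This is a pairwise form of condition (SR) of Scott and Zhang (2020). It covers two standard cases.

- For a kernel ball of radius $C_w$, features of norm at most $C_x$, and an $L_\ell$-Lipschitz loss, contraction gives $d=\max\{1,16L_\ell^2C_w^2C_x^2\}$.
- For the zero-one loss, Dudley's integral under the measure proportional to $w_t^2$ gives $d$ of the order of the VC dimension of the sets $\{(x,x'):f(x)>f(x')\}$.

Throughout, $\delta\le1/8$, $L=\ln(1/\delta)$, and $D=d+L$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

For $\pi_1\ge\dots\ge\pi_m$ and weights $z_{ij}$, Theorem 4 of Xie, Liu, and Li (2023) gives, for a kernel ball and a fixed loss, a bound of order
$$\frac{\sqrt{D+\ln m}}{s}\sum_{i<j}z_{ij}\sqrt{\frac{n_i+n_j}{n_in_j}},\qquad s=\sum_{i<j}z_{ij}(\pi_i-\pi_j).\tag{3}$$
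As printed, that theorem uses a general surrogate in the objective and the zero-one loss in the risk. The zero-one risk is scale invariant, so Theorem 2 below rules out a dimension-free bound for it. We therefore read (3) with the same symmetric loss on both sides, as (1) requires.

## 3 LW-AUC: The Method

The sets are partitioned into $k$ **chains**. The priors are known to be nonincreasing along each chain, and nothing is assumed across chains. A complete order has $k=1$. A single comparison gives one chain of two sets and $m-2$ chains of one set. Any partial order of width $k$ can be partitioned into $k$ chains (Dilworth 1950).

Write $\langle\boldsymbol c,\boldsymbol c'\rangle_n=\sum_in_ic_ic_i'$. Let $\bar\pi$ be the size-weighted mean of all priors, and $\bar\pi_{(i)}$ that of the chain containing set $i$. The total and within-chain variations are
$$V=\sum_in_i(\pi_i-\bar\pi)^2,\qquad W=\sum_in_i(\pi_i-\bar\pi_{(i)})^2\le V.$$

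### 3.1 Consistent AUC Learning from Contrasts

Take four disjoint folds of size $\lfloor n_i/4\rfloor$ from every set. Let $\hat A^r_{ij}(f)$ be the average of $h_f$ over the fold-$r$ pairs in $\mathrm U_i\times\mathrm U_j$. For a contrast $\boldsymbol c\in\mathbb R^m$, define
$$T^r(\boldsymbol c,f)=\sum_{i<j}\frac{n_in_j}{n}(c_i-c_j)\hat A^r_{ij}(f).$$
By (1),
$$\mathbb E\,T^r(\boldsymbol c,f)=\langle\boldsymbol c,\pi-\bar\pi\rangle_n\,A(f).\tag{4}$$
Maximizing $T^r(\boldsymbol c,\cdot)$ is thus consistent whenever the inner product is positive. Our aim is to learn a contrast that makes it large.

### 3.2 LW-AUC: Learning the Contrast

**Reduction in the number of directions.** A *cut* splits a chain into a nonempty prefix and a nonempty suffix of sets. If they hold $\tau$ and $\tau'$ instances, the *level* of the cut is $\lambda=\ln(\tau/\tau')$. Cuts of the same chain with the same $\lfloor\lambda\rfloor$ form a *bin*. Let
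$$K=\text{the number of nonempty bins},\qquad Q=K+k\le m.$$
For equal sizes, a chain of $m'\ge2$ sets has $\asymp\ln m'$ bins, because its levels span $[-\ln(m'-1),\ln(m'-1)]$ in steps of at most $\ln4$.

The *step* of a cut is the vector of unit $\|\cdot\|_n$-norm that is supported on its chain, has weighted mean zero, and is a positive constant on the prefix and a negative constant on the suffix. We use three dictionaries.

- $\mathsf W$ contains the step of one representative cut from each bin.
- $\mathsf V$ contains $\mathsf W$ and the $k$ normalized indicators of the chains.
- $\mathsf Z$ is optional. Given any fixed $z_{ij}\ge0$ with $s>0$, it contains the normalization of $\boldsymbol c^z=\sum_{i<j}z_{ij}(e_i/n_i-e_j/n_j)$.

Put $\rho=s/\|\boldsymbol c^z\|_n$, or $\rho=0$ if $\mathsf Z$ is absent. The Cauchy–Schwarz and triangle inequalities give
$$\rho^2\le V,\qquad\frac1\rho\le\frac1s\sum_{i<j}z_{ij}\sqrt{\frac{n_i+n_j}{n_in_j}}.\tag{5}$$
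To $\mathsf Z,\mathsf W,\mathsf V$ we attach the pairs $(a,J)=(\rho^2,1),(W,K),(V,Q)$, respectively. Empty dictionaries are omitted.

**Lemma 1 (Dictionaries retain the signal).** *Let $\phi_1,\dots,\phi_J$ be one of the dictionaries, and let $\theta_b=\langle\phi_b,\pi-\bar\pi\rangle_n$. Then $\|\theta\|^2\ge a/20$, and $\|\sum_bw_b\phi_b\|_n^2\le7\|w\|^2$ for every $w$. For $\mathsf Z$ and $\mathsf W$, every $\theta_b$ is nonnegative.*

**Training of the model.** For a dictionary $F$ of size $J_F$, let $S_F^r(f)=(T^r(\phi_b,f))_b$. Its mean is $A(f)\theta$. Any score with large $|A(f)|$ therefore reveals $\theta$ up to a common sign. Such a score can be found without any order, and the order is then needed only to fix the sign.

> **Algorithm 1: LW-AUC**
>
> **Input:** the sets, the chains, $\mathcal F$, $D$, and optionally $z$.
>
> 1. *Probe.* Choose $\tilde f\in\arg\max_{f\in\mathcal F}\sum_F\dfrac{\langle S_F^1(f),S_F^2(f)\rangle}{D+\sqrt{DJ_F}}$.
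> 2. *Weights.* Put $w_{\mathsf V}=S^3_{\mathsf V}(\tilde f)$. For $F\in\{\mathsf Z,\mathsf W\}$, put $w_F=|S_F^3(\tilde f)|$ coordinatewise. Let $\boldsymbol c_F=\sum_bw_{F,b}\phi_b/\|w_F\|$, or $0$ if $w_F=0$.
> 3. *Orientation.* Put $\hat o=\operatorname{sign}T^4(\boldsymbol c_{\mathsf Z}+\boldsymbol c_{\mathsf W},\tilde f)$.
> 4. *Training.* Choose $\hat f\in\arg\max_{f\in\mathcal F}T^4(\boldsymbol c_{\mathsf Z}+\boldsymbol c_{\mathsf W}+\hat o\,\boldsymbol c_{\mathsf V},f)$.
>
> **Output:** $\hat f$.

The algorithm does not know $V$, $W$ or $\Delta$.

### 3.3 Theoretical Analysis

The guarantees are expressed through the effective sample size
$$N_\Delta(a,J)=a\min\{1,\Delta^2a/J\},$$
which we set to zero if $J=0$.

**Theorem 1 (Excess risk of LW-AUC).** *Assume (2), and put*
$$N_{\rm ord}=\max\{\rho^2,N_\Delta(W,K)\},\qquad N_{\rm all}=N_\Delta(V,Q).$$
*There is a universal constant $C_0$ such that, with probability at least $1-\delta$,*
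$$\mathcal E(\hat f)\lesssim\min\Big\{\Delta,\sqrt{D/N_{\rm ord}}\Big\},\tag{6}$$
*and, if $\Delta^2N_{\rm ord}\ge C_0L$,*
$$\mathcal E(\hat f)\lesssim\min\Big\{\Delta,\sqrt{D/\max\{N_{\rm ord},N_{\rm all}\}}\Big\}.\tag{7}$$

By (5), the bound (6) is at most a constant times (3) for every $z$ supplied to the algorithm. It has no $\ln m$ term, and this comparison needs only $s>0$.

For a complete order, $W=V$. Even without $z$, (6) then gives
$$\mathcal E(\hat f)\lesssim\min\Big\{\Delta,\ \sqrt{\frac DV}+\frac{\sqrt{DK}}{\Delta V}\Big\}\lesssim\sqrt{\frac{D+\sqrt{DK}}{V}}.\tag{8}$$
For example, take equal sizes and priors evenly spread over $[0,1]$, so that $V\asymp n$. Every choice of $z$ leaves (3) at least of order $\sqrt{m(D+\ln m)/n}$. In contrast, (8) is of order $\sqrt{D/n}$ once $\Delta^2n\ge\ln m$.

The table specializes Theorem 1 to equal sizes, omitting universal constants.

| Known comparisons | Condition | Excess risk |
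|---|---|---|
| Complete order | none | $\sqrt{D/V}+\sqrt{D\ln m}/(\Delta V)$ |
| $k$ chains | $\Delta^2W\gtrsim L+\sqrt{LK}$ | $\sqrt{D/V}+\sqrt{Dk\ln(em/k)}/(\Delta V)$ |
| One pair | $\Delta^2W\gtrsim L$ | $\sqrt{D/V}+\sqrt{Dm}/(\Delta V)$ |

None of the conditions involves $d$. In the last row, a pair that is much too weak to train a model on still unlocks the variation of all $m$ sets.

We next show that these rates are optimal. Let $\mathcal X$ be the unit ball of $\mathbb R^d$ with $d\ge2$, and let $\mathcal F=\{x\mapsto\langle\beta,x\rangle:\|\beta\|\le2\sqrt d\}$. Use the zero-one or the ramp loss. This class is a kernel ball, and it satisfies (2) with a constant multiple of $d$.

Fix the sizes, the chains, $0<u\le v$, and $0<\gamma\le1/2$. Consider all instances $(p_P,p_N,\pi)$ that respect the chains and satisfy
$$W\ge u,\qquad V\ge v,\qquad\gamma/4\le\Delta\le\gamma.$$
Let $\mathfrak M$ be the infimum of the excess risks that a learner can guarantee on all these instances with probability at least $1-\delta$. The learner may be randomized and may output any measurable score.

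**Theorem 2 (Minimax excess risk).** *Assume that every $n_i\ge\gamma^{-2}$, and that some prior vector respecting the chains has $W\ge16u$ and $V\ge16v$. There are universal constants $c_0,C_0'>0$ for which the following hold.*

*(a) We have*
$$\mathfrak M\gtrsim\min\Big\{\gamma,\sqrt{\frac{D}{\max\{N_\gamma(u,K),N_\gamma(v,Q)\}}}\Big\}.$$
*The reverse inequality holds if $\gamma^2N_\gamma(u,K)\ge C_0'L$, and also whenever $k=1$ and $u=v$. A learner that is told the priors still incurs $\gtrsim\min\{\gamma,\sqrt{D/v}\}$.*

*(b) Suppose that the chains can be divided into two groups holding $n_{\rm I}$ and $n_{\rm II}$ instances, with $n_{\rm I}n_{\rm II}/n\ge100v$. If $\gamma^2N_\gamma(u,K)\le c_0L$, then $\mathfrak M\asymp\gamma$.*

The feasibility conditions leave constant-factor room for priors in $[0,1]$. Part (b) shows that the condition for (7) is necessary up to its constant: below it, large variation between chains gives no improvement over the trivial rate.

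For a complete order, take $\gamma^2=(D+\sqrt{DK})/v$, so that $\gamma^2N_\gamma(v,K)\le4D$. Whenever this $\gamma$ meets the assumptions, part (a) matches the last expression in (8). With equal sizes, the worst-case price of knowing only the order is then a factor $\asymp(1+D^{-1}\ln m)^{1/4}$ over $\sqrt{D/v}$.

## 4 Related Works

**U$^m$ learning.** With known priors, Lu et al. (2021) use surrogate set classification. Scott and Zhang (2020) pair the sets and weight each pair by its size and squared prior gap. Their balanced-error bound is the closest precedent for the term $\sqrt{D/V}$, but their weights require the priors or observed label proportions. Wu et al. (2023) introduced the setting with one known comparison. They estimate the priors under irreducibility assumptions, which we do not need.

**AUC optimization.** Xie et al. (2023) use identity (1) to unify several forms of weak supervision. Xie, Liu, and Li (2023) introduced the problem studied here and proved (3). Writing a pairwise empirical risk as an average of sums of independent terms, as in our Lemma 2, goes back to Hoeffding and was used for ranking by Clémençon, Lugosi, and Vayatis (2008).

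**Inference under order restrictions.** Abelson and Tukey (1963) studied the best fixed contrast for ordered means. Wei, Wainwright, and Guntuboyina (2019) showed that detecting a monotone trend in $m$ Gaussian means requires a squared signal of order $\sqrt{\ln m}$. Our fourth root is a counterpart of their result for learning. Geometric scales and sparse random alternatives come from this testing literature.

The probe threshold $D+\sqrt{DJ}$ parallels the threshold for singular vector estimation in Cai and Zhang (2018), and Lemma 3 adapts Chevet's inequality (see Vershynin 2018). Chakraborty and Maity (2026) study a related cost of adaptation in transfer learning with ordered source biases.

## 5 Conclusion

Learning the weights improves the excess risk bound for U$^m$ AUC optimization and removes the need to sort all the priors. For disjoint chains, the resulting rates and the amount of order information they require are optimal up to constants.

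The results are statistical: steps 1 and 4 of Algorithm 1 are in general nonconvex problems. Theorem 1 applies to every partial order, whereas Theorem 2 treats disjoint chains and sets of at least $\gamma^{-2}$ instances. We do not determine the exact rate outside that range.

## Appendix

### A Proof of Lemma 1

The claims for $\mathsf Z$ follow from $\langle\boldsymbol c^z,\pi-\bar\pi\rangle_n=s$.

Steps in different chains are orthogonal. Two steps in the same chain, with levels $\lambda$ and $\lambda'$, have inner product $e^{-|\lambda-\lambda'|/2}$; this is the correlation of two nested indicators. If their bins have indices $j,j'$, the inner product is at most $\min\{1,e^{-(|j-j'|-1)/2}\}$. This matrix of upper bounds has row sums at most
$$1+2/(1-e^{-1/2})<7,$$
which proves the norm bound for $\mathsf W$.

By monotonicity, $(\pi_i-\bar\pi_{(i)})_i$ is a nonnegative combination of the steps of all cuts. Let $\alpha_b\ge0$ be the sum of its coefficients in bin $b$. The same matrix bound gives $W\le7\|\alpha\|^2$. All inner products of steps are nonnegative, and those within a bin are at least $e^{-1/2}$. Hence $\theta_b\ge e^{-1/2}\alpha_b\ge0$, and $\|\theta\|^2\ge W/(7e)\ge W/20$.

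The normalized chain indicators are orthonormal and orthogonal to all steps. They add exactly $V-W$ to $\|\theta\|^2$, which proves the claims for $\mathsf V$. ∎

### B Proof of Theorem 1

Let $\Phi^r(\boldsymbol c)=\sup_f|T^r(\boldsymbol c,f)-\mathbb ET^r(\boldsymbol c,f)|$.

**Lemma 2 (One contrast).** *Fix $\boldsymbol c$, $f$, and $q\ge1$. Each of the following holds with probability at least $1-e^{-q}$:*
$$\Phi^r(\boldsymbol c)\lesssim\sqrt{d+q}\,\|\boldsymbol c\|_n,\qquad|T^r(\boldsymbol c,f)-\mathbb ET^r(\boldsymbol c,f)|\lesssim\sqrt q\,\|\boldsymbol c\|_n.$$

*Proof.* List the fold as $X_1,\dots,X_{n'}$, where $n'\le n$. For an instance $t$ from set $i$, write $c_t=c_i$ and $\omega_t=n_i/\lfloor n_i/4\rfloor\le7$. Then $\sum_tc_t^2\le\|\boldsymbol c\|_n^2$, and
$$T^r(\boldsymbol c,f)=\frac1n\sum_{t<t'}\omega_t\omega_{t'}(c_t-c_{t'})h_f(X_t,X_{t'}).$$
The residue of $t+t'$ modulo $n'$ partitions the pairs into at most $n'$ matchings. Within a matching the terms are independent, and their coefficient vector has norm at most $49\sqrt2\,\|\boldsymbol c\|_n/n$. Applying symmetrization and (2) to each matching gives $\mathbb E\Phi^r(\boldsymbol c)\lesssim\sqrt d\,\|\boldsymbol c\|_n$.

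Changing $X_t$ changes either $T^r$ or $\Phi^r$ by at most $49(|c_t|+\|\boldsymbol c\|_n/\sqrt{n'})$. The squares of these numbers sum to $\lesssim\|\boldsymbol c\|_n^2$. McDiarmid's inequality gives both claims. ∎

For a dictionary of size $J$, write $S^r(f)=A(f)\theta+Z^r(f)$ and $\Psi^r(w)=\sup_f|\langle w,Z^r(f)\rangle|$. The function $\Psi^r$ is a seminorm. By Lemmas 1 and 2, for fixed $w$ and with probability at least $1-e^{-q}$,
$$\Psi^r(w)\lesssim\sqrt{d+q}\,\|w\|.\tag{9}$$
Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^J$. Each of the following then holds with probability at least $1-e^{-q}$, the second for fixed $f$:
$$\sup_f\|Z^r(f)\|\lesssim\sqrt{d+q+J},\qquad\|Z^r(f)\|\lesssim\sqrt{q+J}.\tag{10}$$

**Lemma 3 (Product of two folds).** *For $q\ge1$, with probability at least $1-3e^{-q}$,*
$$\sup_{f,f'}|\langle Z^1(f),Z^2(f')\rangle|\lesssim(d+q)+\sqrt{(d+q)J}.$$

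*Proof.* For bounded $G\subset\mathbb R^J$, let $\operatorname{rad}G=\sup_{w\in G}\|w\|$ and $\operatorname{wid}G=\mathbb E\sup_{w\in G}\langle\zeta,w\rangle$, where $\zeta$ is standard Gaussian. We first show that, for fixed $G$ and with probability at least $1-e^{-q}$,
$$\sup_{w\in G}\Psi^2(w)\lesssim\sqrt{d+q}\,\operatorname{rad}G+\operatorname{wid}G.\tag{11}$$
By continuity and monotone limits, we may take $G$ finite. The majorizing measure theorem (Talagrand 2014, Chapter 2) provides subsets $G_j\subset G$ with $|G_j|\le2^{2^j}$ and
$$\sup_{w\in G}\sum_{j\ge0}2^{j/2}\operatorname{dist}(w,G_j)\lesssim\operatorname{wid}G.$$
Let $w_j$ be a nearest point to $w$ in $G_j$, and let $j_0$ be the least integer with $2^{j_0}\ge d+q$. Decompose $w=w_{j_0}+\sum_{j>j_0}(w_j-w_{j-1})$. At most $2^{2^{j+1}}$ vectors occur at level $j$. Apply (9) to each of them with parameter $4\cdot2^j$. The total failure probability is at most $\sum_{j\ge j_0}e^{-2^{j+1}}\le e^{-q}$. Summing the resulting bounds proves (11).

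Now condition on fold 1 and take $G=\{Z^1(f):f\in\mathcal F\}$. Its radius is bounded by (10). Its width is at most $Y=\mathbb E_\zeta\Psi^1(\zeta)$. Integrating the tail bound (9) and using Minkowski's inequality gives
$$(\mathbb EY^q)^{1/q}\lesssim\sqrt{d+q}\;\mathbb E\|\zeta\|\le\sqrt{(d+q)J}.$$
By Markov's inequality, $Y\lesssim\sqrt{(d+q)J}$ with probability at least $1-e^{-q}$. Substitution into (11) finishes the proof. ∎

*Proof of Theorem 1.* If $\Delta^2N_{\rm ord}<C_0L$, then (6) follows from $\mathcal E\le2\Delta$. So assume $\Delta^2N_{\rm ord}\ge C_0L$, and prove (7), which implies (6).

Under this assumption, replacing $\rho^2$ by $N_\Delta(\rho^2,1)$ does not change $N_{\rm ord}$. Thus $N_*=\max\{N_{\rm ord},N_{\rm all}\}$ is the largest $N_\Delta(a,J)$ over the dictionaries. We may also assume $\Delta^2N_*\ge C_1D$ for a large universal $C_1$, since otherwise $\mathcal E\le2\Delta$ again suffices.

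Take $q=\ln(25/\delta)\asymp L$. The steps below use at most 23 events, each failing with probability at most $e^{-q}$.

*Step 1: the probe.* For each dictionary put $H_F=D+\sqrt{DJ_F}$, and let $\Gamma=\sum_F\|\theta_F\|^2/H_F$. Apply (9) with $w=\theta_F$ on folds 1 and 2, and apply Lemma 3. Uniformly in $f$,
$$\big|\langle S_F^1(f),S_F^2(f)\rangle-A(f)^2\|\theta_F\|^2\big|\lesssim\Delta\sqrt D\,\|\theta_F\|+H_F.$$
The objective in step 1 of the algorithm therefore differs from $\Gamma A(f)^2$ by $\lesssim\Delta\sqrt\Gamma+1$.

The dictionary attaining $N_*$ satisfies $\Delta^2a\ge C_1D$ and $\Delta^4a^2\ge C_1DJ$. Lemma 1 then gives $\Delta^2\Gamma\ge\sqrt{C_1}/40$. For large $C_1$, the uniform error is at most $\Gamma\Delta^2/4$. Hence $|A(\tilde f)|\ge\Delta/2$. Let $o$ be the sign of $A(\tilde f)$.

*Step 2: the weights.* Condition on folds 1 and 2, so that $\tilde f$ is fixed. Consider a dictionary with $\Delta^2a\ge C_0L$. For large $C_0$, the fixed-score bounds in Lemma 2 and (10) give
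$$\langle oS^3(\tilde f),\theta\rangle\ge\tfrac14\Delta\|\theta\|^2,\qquad\|S^3(\tilde f)\|\lesssim\Delta\|\theta\|+\sqrt J.$$
The ratio of these two quantities is $\gtrsim\sqrt{N_\Delta(a,J)}$.

This applies to the dictionary attaining $N_{\rm ord}$. It also applies to $\mathsf V$, because $V\ge\max\{W,\rho^2\}\ge N_{\rm ord}$. For $\mathsf Z$ and $\mathsf W$ we have $\theta\ge0$, so $\langle|S^3(\tilde f)|,\theta\rangle\ge\max\{0,\langle oS^3(\tilde f),\theta\rangle\}$. Consequently
$$\langle\boldsymbol c_{\mathsf Z}+\boldsymbol c_{\mathsf W},\pi-\bar\pi\rangle_n\gtrsim\sqrt{N_{\rm ord}},\qquad\langle o\,\boldsymbol c_{\mathsf V},\pi-\bar\pi\rangle_n\gtrsim\sqrt{N_{\rm all}}.\tag{12}$$
By Lemma 1, each $\boldsymbol c_F$ has norm at most $\sqrt7$.

*Step 3: the orientation.* Condition on folds 1–3. By (4) and (12), the statistic defining $\hat o$ has a mean with sign $o$ and magnitude $\gtrsim\Delta\sqrt{N_{\rm ord}}\ge\sqrt{C_0L}$. By Lemma 2, its deviation is $\lesssim\sqrt L$. For large $C_0$, we get $\hat o=o$.

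*Step 4: the final model.* The contrast $\boldsymbol c=\boldsymbol c_{\mathsf Z}+\boldsymbol c_{\mathsf W}+o\,\boldsymbol c_{\mathsf V}$ is determined by folds 1–3, so Lemma 2 gives $\Phi^4(\boldsymbol c)\lesssim\sqrt D$. When $\hat o=o$, the output maximizes $T^4(\boldsymbol c,\cdot)$. By (4),
$$\langle\boldsymbol c,\pi-\bar\pi\rangle_n\,\mathcal E(\hat f)\le2\Phi^4(\boldsymbol c).$$
With (12), this gives $\mathcal E(\hat f)\lesssim\sqrt{D/N_*}$. ∎

### C Proof of Theorem 2

The upper bounds follow from Theorem 1, since $N_\Delta(W,K)\ge N_\gamma(u,K)/16$ and $N_\Delta(V,Q)\ge N_\gamma(v,Q)/16$. When $k=1$ and $u=v$, use (6) and $K\le Q$. We now prove the lower bounds.

**Hard distributions.** Let $d'=d-1$. Let $\mu$ put mass $1/4$ on each of $\pm e_d$, and mass $1/(4d')$ on each of $\pm e_j$ for $j\le d'$. For an odd function $g$ with $|g|\le\gamma$ on this support, and for $y\in[-1,1]^m$, take
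$$p_P=(1+g)\mu,\qquad p_N=(1-g)\mu,\qquad\pi=(1+y)/2.$$
Then $p_i=(1+y_ig)\mu$, and antisymmetry gives
$$A(f)=\mathbb E_{\mu\times\mu}\big[(g(x)-g(x'))h_f(x,x')\big].$$
The priors are admissible if $y$ respects the chains, $W(y)\ge4u$, and $V(y)\ge4v$.

For $0<\epsilon\le\gamma$ and $\sigma\in\{\pm1\}^{d'}$, define
$$g_\sigma(x)=\gamma x_d+\epsilon\sum_{j\le d'}\sigma_jx_j,\qquad g_0(x)=\gamma x_d.$$
Every score has $|A(f)|\le\frac12\mathbb E|g(x)-g(x')|$. For both losses, this value is attained by $\beta=(\sigma,2)$ when $g=g_\sigma$, and by $\beta=\pm e_d$ when $g=\pm g_0$. It lies between $\frac12\mathbb E_\mu|g|$ and $\mathbb E_\mu|g|$. Thus $\gamma/4\le\Delta\le\gamma$ in all these cases.

**Deterministic priors.** Take the prior vector from the feasibility assumption and form
$$y_i=t_1(\pi_i-\bar\pi_{(i)})+t_2(\bar\pi_{(i)}-\bar\pi),\qquad t_1,t_2\in[0,1/2].$$
With $t_2=0$ and a suitable $t_1$, we obtain $y^u$ with $\|y^u\|_n^2=W(y^u)=4u$. It satisfies $|y^u_i|\le1/2$ and vanishes on one-set chains. Increasing $(t_1,t_2)$ continuously toward $(1/2,1/2)$, we reach an admissible $y^v$ with $\|y^v\|_n^2=4v$.

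**Random priors.** We use two families of indicators $\psi_1,\dots,\psi_J$, normalized in $\|\cdot\|_n$.

- *The cut family.* If at least half of the representative cuts have negative level, take the indicators of their prefixes. Otherwise take the suffixes of the cuts with nonnegative level, and negate the vector $y$ constructed below. In both cases $J\ge K/2$, and at most half of the instances of each chain are covered.
- *The singleton family.* If there are $k_1$ one-set chains, take the indicators of the $\lfloor k_1/2\rfloor$ smallest. They cover at most half of the instances in one-set chains.

In the cut family, nested indicators of $\tau\le\tau'$ instances have inner product $\sqrt{\tau/\tau'}\le\sqrt2e^{-|\lambda-\lambda'|/2}$. By the row-sum bound in Appendix A, both families satisfy
$$\sum_{b'}\langle\psi_b,\psi_{b'}\rangle_n\le10,\qquad\sum_b\psi_b(i)\le10/\sqrt{n_i}.\tag{13}$$
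For the second bound, apply the first to the smallest indicator containing set $i$.

Given a *target* $a$ with $\gamma^2a\ge L$ and $J\ge3200\gamma^2a$, put
$$y=\kappa\sum_b\xi_b\psi_b,\qquad\kappa=\frac1{10\gamma},\qquad\xi_b\overset{\text{i.i.d.}}{\sim}\mathrm{Bernoulli}(p),\qquad p=\frac{1600\gamma^2a}{J}\le\frac12.$$
By (13) and $n_i\ge\gamma^{-2}$, we always have $|y_i|\le1$. The Chernoff bound gives $\|y\|_n^2\ge\kappa^2\sum_b\xi_b\ge8a$ with probability at least
$$1-e^{-200\gamma^2a}\ge1-\delta/2.$$
A vector supported on at most half of the instances keeps at least half of its squared norm after centering. On this event, the cut family therefore gives $W(y)\ge\|y\|_n^2/2\ge4a$. The singleton family gives $V(y)\ge4a$, whatever values are placed on the longer chains.

Let $P_g$ be the law of the data, averaged over $y$. Define the *information* of a construction as $I=\|y\|_n^2$ if it is deterministic, and $I=\gamma^2a^2/J$ if it is random.

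**Lemma 4 (Divergence).** *Let $g,g'$ be odd and bounded by $\gamma$. Suppose that they agree outside a symmetric set $\Omega$, and are bounded by $\epsilon$ on $\Omega$. Then $\mathrm{KL}(P_g\|P_{g'})\lesssim\epsilon^2I$.*

*Proof.* Index the instances by $t$, and let $\nu$ be $\mu$ conditioned on $\Omega$. First reveal which instances lie in $\Omega$, together with the values of all the others. This information has the same law under $P_g$ and $P_{g'}$.

Then reveal the remaining values in order. Given the history, an instance $X_t\in\Omega$ has law $(1+\hat y_tg)\nu$ under $P_g$ and $(1+\hat y_t'g')\nu$ under $P_{g'}$. Here $\hat y_t$ and $\hat y_t'$ are the respective posterior means of $y_t$. Both densities are at least $1/2$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_g\|P_{g'})\le4\epsilon^2\sum_t\mathbb E_{P_g}\big[\hat y_t^2+(\hat y_t')^2\big].\tag{14}$$
This proves the deterministic case.

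In the random case we may assume $y\ge0$, since negating $y$ amounts to negating $g$ and $g'$. Fix $t$ and one hypothesis $g''\in\{g,g'\}$. The likelihood of $\xi$ given the history is proportional to $\prod_j(1+y_j\eta_j)$, where
$$\eta_j=g''(X_j)\ \text{ for }j<t,\qquad\eta_j=g''(X_j)\mathbb I[X_j\notin\Omega]\ \text{ for }j\ge t.$$
Because $y_j\psi_b(j)\ge0$,
$$1+(y_j+\kappa\psi_b(j))\eta_j\le(1+y_j\eta_j)(1+\kappa\psi_b(j)\eta_j).$$
Switching $\xi_b$ from $0$ to $1$ thus multiplies the likelihood by at most $\Lambda_b=\prod_j(1+\kappa\psi_b(j)\eta_j)$, whatever the other coordinates are. The posterior probability of $\xi_b=1$ is therefore at most $p\Lambda_b/(1-p)\le2p\Lambda_b$.

Under $P_g$ and given $\xi$, the $\eta_j$ are independent. Each is an odd function of $X_j$ bounded by $\gamma$, so $|\mathbb E[\eta_j\mid\xi]|\le\gamma^2y_j$. By (13),
$$\mathbb E[\Lambda_b^2\mid\xi]\le\exp\big(2\gamma^2\kappa\langle\psi_b,y\rangle_n+\gamma^2\kappa^2\big)\le e^{21\gamma^2\kappa^2}<2.$$
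By Minkowski's inequality, both posterior means have second moment at most $8p^2\kappa^2(\sum_b\psi_b(t))^2$. Summing over $t$ and using (13) gives at most $80p^2\kappa^2J\asymp\gamma^2a^2/J$. Substitute this into (14). ∎

We will use one consequence of data processing. If an event has probabilities $\alpha_1$ and $\alpha_0$ under two laws $P$ and $P'$, then
$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)\ge(\alpha_1-\alpha_0)\ln\frac{\alpha_1(1-\alpha_0)}{\alpha_0(1-\alpha_1)}.\tag{15}$$

*Proof of part (a).* Call $(a,J)$ *sparse* if $\gamma^2a\ge L$ and $J\ge25600\gamma^2a$. A sparse pair has $N_\gamma(a,J)=\gamma^2a^2/J$. Any other pair has $a\lesssim\max\{L/\gamma^2,N_\gamma(a,J)\}$. Choose $y$ as follows.

1. If $(v,Q)$ is not sparse, use $y^v$.
2. If it is sparse and $K\ge Q/4$, use the cut family with target $v$. This family has at least $Q/8$ members.
3. If it is sparse and $K<Q/4$, there are at least $k-K>Q/2$ one-set chains. Use the singleton family, which has at least $Q/8$ members, with target $v$. On the longer chains, independently use the cut family with target $u$ if $(u,K)$ is sparse, and $y^u$ otherwise.

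In case 3 the two parts of the data are independent, so their divergences add; let $I$ be the sum of their informations. In every case $y$ is admissible with probability at least $1-\delta$, and
$$I\lesssim\max\{N_\gamma(u,K),\,N_\gamma(v,Q),\,L/\gamma^2\}.\tag{16}$$

Let $\Omega=\{\pm e_j:j\le d'\}$, and let $\nu$ be uniform on $\Omega$. Under $g=g_\sigma$, the excess risk of any score is
$$\mathcal E_\sigma(f)=\mathbb E_{\mu\times\mu}\big[\tfrac12|g(x)-g(x')|-(g(x)-g(x'))h_f(x,x')\big].$$
The integrand is nonnegative. Restricting it to $\Omega\times\Omega$ gives
$$\mathcal E_\sigma(f)\ge\frac\epsilon8\Big(1-\frac4{d'}\sum_j\sigma_jr_j(f)\Big),\qquad r_j(f)=\tfrac12\mathbb E_{x'\sim\nu}\big[h_f(e_j,x')-h_f(-e_j,x')\big].$$
Since $|r_j(f)|\le1/2$, symmetry and Hoeffding's inequality show that, for fixed $f$ and uniform $\sigma$,
$$\Pr\{\mathcal E_\sigma(f)<\epsilon/16\}\le\min\{1/2,e^{-d'/32}\}.\tag{17}$$

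Suppose that $\mathfrak M<\epsilon/16$, and take a learner $\hat f$ witnessing this. Draw $\sigma$ uniformly, and compare two joint laws: in one the data come from $P_{g_\sigma}$, and in the other from $P_{g_0}$. The event $\{\mathcal E_\sigma(\hat f)<\epsilon/16\}$ has probability at least $1-2\delta$ under the first law. Under the second, $\hat f$ is independent of $\sigma$, so (17) applies. Lemma 4 in both directions and (15) yield
$$\epsilon^2I\gtrsim\frac14\Big(\ln\frac3{16\delta}+\frac{d'}{32}\Big)\ge\frac D{256}.$$
This is impossible when $\epsilon$ is a small constant multiple of $\min\{\gamma,\sqrt{D/I}\}$. Together with (16), this proves the lower bound. Using the fixed vector $y^v$ throughout proves the claim for known priors.

*Proof of part (b).* We construct a vector $y'$ that respects the chains, and let $y''$ be one half of the indicator of group II. We compare the instances
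$$(g,y)=(g_0,\;y'+y'')\qquad\text{and}\qquad(g,y)=(-g_0,\;y'-y'').$$
Both respect the chains, since $y''$ is constant on each chain. Their sampling densities with respect to $\mu$ are $1+(y_i''\pm y_i')g_0$. Let $c_1<1$ be a small universal constant, and choose $c_0$ much smaller than $c_1^2$.

If $\gamma^2u\le c_1L$, take $y'=y^u$. The bound $\mathrm{KL}\le\chi^2$ shows that both divergences are at most $8\gamma^2\|y^u\|_n^2\le32c_1L$.

If $\gamma^2u>c_1L$, the hypothesis of (b) forces $\gamma^4u^2\le c_0LK$. Put $a=u/c_1$. Then $\gamma^2a\ge L$ and $K\ge(c_1^2/c_0)\gamma^2a$, so $(a,K)$ is sparse. Name the groups so that group I contains at least half of the cut family. Construct $y'$ from these $J\ge K/4$ indicators with target $a$. The data in group II have the same law under both instances. On group I, apply Lemma 4 with $g=g_0$, $g'=-g_0$, $\epsilon=\gamma$, and $\Omega$ the whole support. Both divergences are $\lesssim\gamma^4a^2/K\le(c_0/c_1^2)L$.

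In either case, the constants can be chosen so that the two divergences sum to less than $L/2$.

We check admissibility for $y=y'\pm y''$. Its entries lie in $[-1,1]$. We have $W(y)\ge\|y'\|_n^2/2$ always, and $W(y)\ge4u$ with probability at least $1-\delta$. Moreover $V(y'')=n_{\rm I}n_{\rm II}/(4n)\ge25v$, so
$$5\sqrt v\le\sqrt{V(y)}+\|y'\|_n\le(1+\sqrt2)\sqrt{V(y)}.$$
Hence $V(y)\ge4v$.

The two instances have opposite values of $A(f)$ for every $f$. The two excess risks of any score therefore sum to $2\Delta\ge\gamma/2$. If $\mathfrak M<\gamma/4$, then for some learner the event that its first excess risk is below $\gamma/4$ has probability at least $1-2\delta$ under the first law and at most $2\delta$ under the second. By (15), the two divergences sum to at least
$$2(1-4\delta)\ln\frac{1-2\delta}{2\delta}\ge\ln\frac3{8\delta}\ge\frac L2.$$
This is a contradiction, so $\mathfrak M\ge\gamma/4$. ∎
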